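\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A fixed-point iteration with a mesh-independent rate for elliptic vertical nonlinear complementarity problems in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vertical nonlinear complementarity problem (VNCP) whose two matrices are monotone difference approximations of two uniformly elliptic operators. We construct a two-block fixed-point iteration (FPI) that converges globally in a discrete $H^2$ norm, at a linear rate independent of the mesh size. Each step costs $O(n\log n)$ operations. The result holds in every dimension and for every ellipticity ratio. The leading coefficients need only be continuous, and a maximum principle replaces the usual Cordes or coercivity condition. For periodic problems with Lipschitz data we also prove that the difference scheme is first-order accurate in $H^2$. Finally, we show that the convergence theorem fails for three operators in dimension three.
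\end{abstract}

\section{Introduction}\label{sec1}

Given $A,B\in\mathbb R^{n\times n}$ and maps $\phi,\psi$ acting componentwise, the VNCP asks for $x\in\mathbb R^n$ such that
\begin{equation}\label{VNCP}
u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0 .
\end{equation}
Equivalently, $F(x):=\min\{u(x),v(x)\}=0$. Boundary value problems are among its main applications. If $A$ and $B$ discretize two elliptic operators, then \eqref{VNCP} is the discrete Bellman equation of a diffusion that can be switched between two regimes.

Wang and Mu \cite{WM}, following earlier modulus-based methods, proposed an FPI method for \eqref{VNCP}. It splits $A+\Omega B=M-N$, where $\Omega$ is a positive diagonal matrix, and relaxes an auxiliary variable with a parameter $\tau$. They prove convergence for suitable $\tau$ when
\[
\|M^{-1}\|\bigl(\|N\|+\|A-\Omega B\|+2L_1+2L_2\|\Omega\|\bigr)<1,
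\]
where $L_1,L_2$ are the Lipschitz constants of $\phi,\psi$. In their experiments the iteration counts hardly depend on $n$, but the test matrices are uniformly diagonally dominant. Their condition implies $\|A-\Omega B\|<\sigma_{\min}(A+\Omega B)$. For elliptic operators on a mesh of size $h$, with $\Omega$ fixed, the right side is bounded. The left side has order $h^{-2}$ unless the principal parts of $A$ and $\Omega B$ coincide. It is therefore natural to ask whether an FPI method can keep an iteration count independent of $n$ on such problems.

$M$-matrix arguments give contraction factors of only $1-O(h^2)$ for Jacobi and Gauss--Seidel splittings. Howard's algorithm terminates finitely \cite{BMZ}, and there are general methods for $P$-matrix problems \cite{AL} and for maximum-norm contractions \cite{SF}. These results do not give a linear rate uniform in $h$. To our knowledge, global contraction estimates with such uniformity are available in two situations.

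The first is the Cordes condition, used through Campanato's near operators \cite{Ca,SS}. In dimension $d\ge3$ it restricts the anisotropy of the coefficients. The second is the coercive case of two operators. Br\'ezis and Evans \cite{BE} used Sobolevskii's acute angle inequality \cite{So} to write the equation as a variational inequality in $H^2$. Splitting methods such as those of Lions and Mercier \cite{LM1,LM2} can then be applied. For example, commuting positive definite matrices satisfy $\|(A-B)(A+B)^{-1}\|<1$. With variable coefficients or drift, however, coercivity requires a large zero-order term or a similar smallness assumption.

In this paper we remove both restrictions. Our contributions are as follows.

1. We construct an FPI method that uses only evaluations of $F$ and fast constant-coefficient solves. Under a uniform maximum principle it converges globally at a mesh-independent linear rate, in every dimension (Theorem \ref{main}). Hence $O(n\log n\log(1/\varepsilon))$ operations reduce the error by a factor $\varepsilon$ (Theorem \ref{steps}).

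2. We prove a mesh-independent $H^2$ stability estimate (Theorem \ref{stab}). For periodic problems with Lipschitz data it gives an $O(h)$ discretization error in the discrete $H^2$ norm, and also in the maximum norm if $d\le3$ (Theorem \ref{disc}). For comparison, Krylov \cite{Kr} proved the maximum-norm rate $h^{2/3}$ for general uniformly elliptic Bellman equations in smooth domains.

3. We show that the number two is sharp. With three constant-coefficient operators in dimension three, both the stability estimate and the mesh-independent rate fail (Theorem \ref{three}).

The acute angle property controls high frequencies in $\ell^2$, while the maximum principle controls long times in $\ell^\infty$. The main step of the proof combines them into one norm in which all linearized resolvents contract. For this we use Moser's iteration \cite{Mo} and the norm construction of Rota and Strang \cite{RS}. Freezing coefficients and adding a proximal shift are classical devices.

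Section \ref{sec2} describes the problem class and the method, and Section \ref{sec3} contains the convergence analysis. Section \ref{sec4} gives two examples, and Section \ref{sec5} concludes.

\section{The fixed point iteration method for the VNCP \eqref{VNCP}}\label{sec2}

We first fix notation. Let $1/h\ge2$ be an integer. We treat two settings.
\begin{itemize}
\item[(P)] The grid is $h\mathbb Z^d/\mathbb Z^d$, and the stencil $S$ is any finite subset of $\mathbb Z^d\setminus\{0\}$ containing $e_1,\dots,e_d$.
\item[(D)] The grid is $h\mathbb Z^d\cap(0,1)^d$, vectors are extended by zero, and $S=\{e_1,\dots,e_d\}$.
\end{itemize}
Vectors in $\mathbb R^n$ are functions of the grid point $\xi$, and a function acts as a diagonal matrix. Put
\[
\partial_sx(\xi)=\frac{x(\xi+hs)-x(\xi)}h,\qquad
\delta_s^2=\frac{\partial_s+\partial_{-s}}h,\qquad
\Delta_h=\sum_{j=1}^d\delta_{e_j}^2,
\]
\[
\|x\|_q=\Bigl(h^d\sum_\xi|x(\xi)|^q\Bigr)^{1/q},\qquad
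\|x\|_H=\|(I-\Delta_h)x\|_2 .
\]
Since $nh^d\le1$, the norm $\|x\|_q$ is nondecreasing in $q$. With $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$, the matrices are
\[
A=-\sum_{s\in S}a_s\delta_s^2-\sum_{e\in\mathcal E}\alpha_e\partial_e,\qquad
B=-\sum_{s\in S}b_s\delta_s^2-\sum_{e\in\mathcal E}\beta_e\partial_e .
\]
We make three assumptions, with constants independent of $h$.
\begin{itemize}
\item[(A1)] The $a_s,b_s$ are fixed continuous functions on the torus or the closed cube. All of $a_s,b_s,\alpha_e,\beta_e$ take values in $[0,\Lambda]$, and $a_{e_j},b_{e_j}\ge\nu>0$.
\item[(A2)] The scalar components of $\phi,\psi$, which may depend on $\xi$, have difference quotients in $[c,L]$, where $|c|\le L$.
\item[(A3)] There is a vector $w$ with $1\le w\le W$, $(A+cI)w\ge\sigma w$ and $(B+cI)w\ge\sigma w$, where $\sigma>0$.
\end{itemize}
Assumption (A3) is the maximum principle. In setting (P) it holds with $w=1$ for every $c>0$. In setting (D) it holds for $c\ge0$ and small $h$, with $w=1+e^{\gamma}-e^{\gamma\xi_1}$ and $\gamma$ large. Every continuous uniformly elliptic matrix field on the torus can be written as $\sum a_sss^T$ as in (A1), by \cite{MW} and a partition of unity. A continuous positive scaling $\Omega$ can be absorbed into $B$ and $\psi$, so we take $\Omega=I$.

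Constants denoted by $C$ may depend on the constants in (A1)--(A3), on $d$ and $S$, and on the moduli of continuity of $a_s,b_s$. They never depend on $h$. Define
\[
\mathcal J=\{DA+(I-D)B+\Gamma:\ D,\Gamma\text{ diagonal},\ 0\le D\le I,\ cI\le\Gamma\le LI\}.
\]

\begin{lemma}\label{secant}
For all $x,x'$ there is $J\in\mathcal J$ with $F(x)-F(x')=J(x-x')$. Every $J\in\mathcal J$ has nonpositive off-diagonal entries and satisfies $Jw\ge\sigma w$.
\end{lemma}

\noindent\textbf{Proof.} The number $\min\{s,t\}-\min\{s',t'\}$ lies between $s-s'$ and $t-t'$. Apply this in each component and use (A2). The second statement follows from (A1) and (A3). \qed

\begin{lemma}\label{fourier}
(1) The matrices $-\delta_s^2$, $s\in S$, have a common orthonormal eigenbasis. On a basis vector where $-\Delta_h$ has eigenvalue $\mu$, the eigenvalue of $-\delta_s^2$ lies in $[0,|s|^2\mu]$. Moreover, $\|\partial_{\pm s}x\|_2^2\le\langle-\delta_s^2x,x\rangle$.

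(2) We have $\|x\|_p\le C\|x\|_H$ for $p=2+4/d$. If $d\le3$, then also $\|x\|_\infty\le C\|x\|_H$.
\end{lemma}

\noindent\textbf{Proof.} Use the Fourier basis in (P) and the sine basis in (D). Part (1) follows from $|\sin\sum_j s_jt_j|\le\sum_j|s_j||\sin t_j|$, the Cauchy--Schwarz inequality and summation by parts.

The basis vectors are bounded by $2^{d/2}$. They are indexed by distinct $k\in\mathbb Z^d$, with eigenvalues $\mu_k\ge4|k|^2$. The Hausdorff--Young and H\"older inequalities give
\[
\|x\|_p\le C\Bigl(\sum_k(1+\mu_k)^{-r}\Bigr)^{1/r}\|x\|_H,\qquad \frac1p=\frac12-\frac1r,\quad r\ge2 .
\]
The sum is bounded for $r=d+2$, and for $r=2$ if $d\le3$. \qed

\medskip
Part (1) also gives $\|Jx\|_2\le C\|x\|_H$ for all $J\in\mathcal J$.

We now construct the method. Put
\[
\kappa=\sum_{s\in S}|s|^2,\qquad \rho=\frac{\Lambda\kappa-\nu}{\Lambda\kappa+\nu}<1,\qquad
\eta=\frac{\nu(1-\rho)}{4\kappa}.
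\]
Choose smooth functions $\chi_1,\dots,\chi_m$ with $\sum_l\chi_l^2=1$, such that every $a_s$ and $b_s$ oscillates by at most $\eta$ on the support of each $\chi_l$. This choice does not depend on $h$. Pick a point $\zeta_l$ in the support of $\chi_l$. For $\lambda\ge1$ define
\[
A_l=-\sum_sa_s(\zeta_l)\delta_s^2,\qquad B_l=-\sum_sb_s(\zeta_l)\delta_s^2,\qquad
M_l=\tfrac12(A_l+B_l)+\lambda I,
\]
\[
P=\sum_{l=1}^m\chi_lM_l^{-1}\chi_l .
\]
Starting from any $x^0=y^0$, the FPI method is
\begin{equation}\label{FPI}
\left\{\begin{array}{l}
x^{k+1}=x^k-P\bigl[F(x^k)+\lambda(x^k-y^k)\bigr],\\[2pt]
y^{k+1}=(1-\tau)y^k+\tau x^{k+1}.
\end{array}\right.
\end{equation}
Each $M_l$ is inverted by a fast Fourier or sine transform, so a step costs $O(n\log n)$ operations.

Since $2F=u+v-|u-v|$, the first line is a splitting step for the modulus form of \eqref{VNCP}. With constant leading coefficients one can take $m=1$, and the splitting matrix is then $A_1+B_1+2\lambda I$. In \cite{WM} the auxiliary variable stores the modulus term. Here it is the slowly moving centre of the shift.

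\section{Convergence analysis}\label{sec3}

We need two estimates. The first is where the presence of exactly two operators is used. All switching is carried by a single diagonal matrix with entries in $[-1,1]$.

\begin{lemma}\label{local}
Let $\rho_1=(1+\rho)/2$. There is $\lambda_0\ge1$, independent of $h$, such that for all $\lambda\ge\lambda_0$, $J\in\mathcal J$ and $f\in\mathbb R^n$,
\begin{gather}
\|f-(J+\lambda I)Pf\|_2\le\rho_1\|f\|_2,\label{contr}\\
\|Pf\|_H+\|(J+\lambda I)^{-1}f\|_H\le C\|f\|_2.\label{smooth}
\end{gather}
\end{lemma}

\noindent\textbf{Proof.} In this proof $C$ is independent of $\lambda$. Put $g_l=M_l^{-1}\chi_lf$. On a basis vector where $-\Delta_h$ has eigenvalue $\mu$, the eigenvalues $a$ of $A_l$ and $b$ of $B_l$ lie in $[\nu\mu,\Lambda\kappa\mu]$. Hence $|a-b|\le\rho(a+b)$, and the eigenvalue of $M_l$ is at least $\nu\mu+\lambda$. Lemma \ref{fourier} gives
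\begin{equation}\label{mult}
\begin{gathered}
\|\tfrac12(A_l-B_l)g_l\|_2\le\rho\|\chi_lf\|_2,\qquad
\|\delta_s^2g_l\|_2\le\frac{|s|^2}{\nu}\|\chi_lf\|_2,\\
\|g_l\|_2+\|\partial_{\pm s}g_l\|_2\le C\lambda^{-1/2}\|f\|_2 .
\end{gathered}
\end{equation}
We use the product rules
\begin{align*}
\delta_s^2(\chi g)&=\chi\delta_s^2g+(\partial_s\chi)(\partial_sg)+(\partial_{-s}\chi)(\partial_{-s}g)+(\delta_s^2\chi)g,\\
\partial_e(\chi g)&=\chi(\cdot+he)\,\partial_eg+(\partial_e\chi)g .
\end{align*}
Write $J=DA+(I-D)B+\Gamma$ and $E=2D-I$. Then
\[
DA_l+(I-D)B_l+\lambda I=M_l+\tfrac12E(A_l-B_l).
\]
It follows that
\[
(J+\lambda I)(\chi_lg_l)=\chi_l\Bigl[\chi_lf+\tfrac12E(A_l-B_l)g_l-\sum_s\epsilon_{l,s}\delta_s^2g_l\Bigr]+t_l .
\]
Here $\epsilon_{l,s}=D(a_s-a_s(\zeta_l))+(I-D)(b_s-b_s(\zeta_l))$ on the support of $\chi_l$, and it is zero elsewhere. Thus $|\epsilon_{l,s}|\le\eta$. The remainder $t_l$ contains only $g_l$ and its first differences, with bounded coefficients. By \eqref{mult}, $\|t_l\|_2\le C\lambda^{-1/2}\|f\|_2$.

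Since $\sum\chi_l^2=1$, we have $\sum\|\chi_lf\|_2^2=\|f\|_2^2$. The pointwise Cauchy--Schwarz inequality also gives $\|\sum\chi_lf_l\|_2^2\le\sum\|f_l\|_2^2$ for any vectors $f_l$. Summing over $l$ and using $|E|\le I$, we obtain
\[
\|(J+\lambda I)Pf-f\|_2\le\Bigl(\rho+\frac{\eta\kappa}{\nu}+C\lambda^{-1/2}\Bigr)\|f\|_2 .
\]
The middle term equals $(1-\rho)/4$. Choosing $\lambda_0$ so that the last term is at most $(1-\rho)/4$ proves \eqref{contr}.

The product rule and \eqref{mult} give $\|Pf\|_H\le C\|f\|_2$. By \eqref{contr}, the matrix $(J+\lambda I)P$ has an inverse of norm at most $1/(1-\rho_1)$. Now \eqref{smooth} follows from $(J+\lambda I)^{-1}=P[(J+\lambda I)P]^{-1}$. \qed

\medskip
From now on we fix $\lambda\ge\lambda_0$ and allow constants to depend on it. Put
\[
R_J=\lambda(J+\lambda I)^{-1}.
\]
These matrices need not contract in $\ell^2$. The second estimate shows that they all contract in one norm, which is equivalent to the $\ell^2$ norm uniformly in $h$.

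\begin{lemma}\label{norm}
There are constants $\theta_1\in(0,1)$ and $C_*$, independent of $h$, and a norm $\|\cdot\|_*$ such that
\[
\|f\|_2\le\|f\|_*\le C_*\|f\|_2,\qquad \|R_Jf\|_*\le\theta_1\|f\|_*\quad\text{for all }J\in\mathcal J .
\]
\end{lemma}

\noindent\textbf{Proof.} By Lemma \ref{secant}, $J+\lambda I$ is a nonsingular $M$-matrix. Hence $R_J\ge0$ and $R_Jw\le\theta w$, where $\theta=\lambda/(\lambda+\sigma)<1$. The matrix $T_J=w^{-1}R_Jw$ is therefore nonnegative, with row sums at most $\theta$.

By \eqref{smooth} and Lemma \ref{fourier}, there is $K\ge1$ such that $\|T_Jf\|_p\le K\|f\|_2$, where $p=2+4/d$. For $r\ge1$, H\"older's inequality in each row gives
\[
|T_Jf|^r\le\theta^{r-1}T_J|f|^r .
\]
Taking the $\ell^p$ norm of both sides yields
\begin{equation}\label{moser}
\|T_Jf\|_{pr}\le\theta^{1-1/r}K^{1/r}\|f\|_{2r}.
\end{equation}
Choose an integer $k_0$ so large that $r_0=(p/2)^{k_0}$ satisfies
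\[
\theta_1:=\theta^{1-1/r_0}K^{1/r_0}<1 .
\]
Let $J_1,J_2,\dots\in\mathcal J$ be arbitrary. Apply \eqref{moser} successively with $r=1,p/2,\dots,(p/2)^{k_0-1}$. This gives
\[
\|T_{J_{k_0}}\cdots T_{J_1}f\|_{2r_0}\le K^{k_0}\|f\|_2 .
\]
By \eqref{moser} with $r=r_0$, every further factor reduces the $\ell^{2r_0}$ norm by $\theta_1$. Products of fewer than $k_0$ factors have $\ell^2$ norm at most $K^{k_0}$. Thus, for every $k\ge0$,
\[
\|R_{J_k}\cdots R_{J_1}f\|_2\le C_*\theta_1^k\|f\|_2,\qquad C_*=W(K/\theta_1)^{k_0}.
\]
The required norm is
\[
\|f\|_*=\sup\bigl\{\theta_1^{-k}\|R_{J_k}\cdots R_{J_1}f\|_2:\ k\ge0,\ J_1,\dots,J_k\in\mathcal J\bigr\}. \tag*{\qed}
\]

\begin{theorem}\label{stab}
Under (A1)--(A3), $\|x\|_H\le C\|Jx\|_2$ for all $J\in\mathcal J$ and all $x$. The VNCP \eqref{VNCP} has a unique solution $x^*$, and
\begin{equation}\label{eb}
C^{-1}\|F(x)\|_2\le\|x-x^*\|_H\le C\|F(x)\|_2\qquad\text{for all }x .
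\end{equation}
\end{theorem}

\noindent\textbf{Proof.} We have $J=(I-R_J)(J+\lambda I)$. By Lemma \ref{norm}, $(I-R_J)^{-1}$ has $\ell^2$ norm at most $C_*/(1-\theta_1)$. Together with \eqref{smooth}, this proves the first claim.

Fix $y$. By Lemma \ref{secant} and \eqref{contr}, the map $f\mapsto f-F(Pf)-\lambda(Pf-y)$ is a contraction. So there is a vector $z(y)$ with $F(z(y))+\lambda(z(y)-y)=0$. Lemma \ref{secant} gives $z(y)-z(y')=R_J(y-y')$ for some $J\in\mathcal J$. Hence $z$ is a contraction in $\|\cdot\|_*$, and its fixed point $x^*$ satisfies $F(x^*)=0$. Finally, $F(x)=J(x-x^*)$ for some $J\in\mathcal J$, which gives \eqref{eb} and uniqueness. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\lambda\ge\lambda_0$. There is $\tau_0\in(0,1]$, independent of $h$, with the following property. For every $\tau\in(0,\tau_0]$ and every $x^0$, the FPI method \eqref{FPI} satisfies
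\[
\|x^k-x^*\|_H\le Cq^k\|x^0-x^*\|_H,\qquad
q=\max\Bigl\{1-\frac{\tau(1-\theta_1)}2,\ \frac{1+\rho_1}2\Bigr\}<1 .
\]
Neither $C$ nor $q$ depends on $h$.
\end{theorem}

\noindent\textbf{Proof.} Put $f^k=y^k-x^*$ and $r^k=F(x^k)+\lambda(x^k-y^k)$. Choose $J_k\in\mathcal J$ with $F(x^k)=J_k(x^k-x^*)$, and write $R_k=R_{J_k}$. Then
\begin{equation}\label{rep}
x^k-x^*=R_kf^k+\lambda^{-1}R_kr^k .
\end{equation}
Since $x^{k+1}=x^k-Pr^k$, we get
\[
x^{k+1}-x^*=R_kf^k+g^k,\qquad g^k=(\lambda^{-1}R_k-P)r^k .
\]
By Lemmas \ref{local} and \ref{norm}, $\|g^k\|_*\le C_1\|r^k\|_2$ for some constant $C_1>0$. The second line of \eqref{FPI} reads $f^{k+1}=(1-\tau)f^k+\tau(R_kf^k+g^k)$. Therefore
\begin{equation}\label{slow}
\|f^{k+1}\|_*\le\bigl(1-\tau(1-\theta_1)\bigr)\|f^k\|_*+\tau C_1\|r^k\|_2 .
\end{equation}
Next choose $J_k'\in\mathcal J$ with $F(x^{k+1})-F(x^k)=-J_k'Pr^k$. Then
\[
r^{k+1}=\bigl(I-(J_k'+\lambda I)P\bigr)r^k-\lambda\tau\,(R_kf^k+g^k-f^k).
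\]
By \eqref{contr},
\begin{equation}\label{fast}
\|r^{k+1}\|_2\le(\rho_1+\lambda\tau C_1)\|r^k\|_2+2\lambda\tau\|f^k\|_* .
\end{equation}
Set $\omega=(1-\theta_1)/(4\lambda)$ and $V_k=\|f^k\|_*+\omega\|r^k\|_2$. Adding $\omega$ times \eqref{fast} to \eqref{slow} gives
\[
V_{k+1}\le\Bigl(1-\frac{\tau(1-\theta_1)}2\Bigr)\|f^k\|_*+\bigl(\rho_1+\tau C_1(\lambda+\omega^{-1})\bigr)\omega\|r^k\|_2 .
\]
Thus $V_{k+1}\le qV_k$ whenever
\[
0<\tau\le\tau_0:=\min\Bigl\{1,\ \frac{1-\rho_1}{2C_1(\lambda+\omega^{-1})}\Bigr\}.
\]
By \eqref{rep} and \eqref{smooth}, $\|x^k-x^*\|_H\le CV_k$. Since $y^0=x^0$, we have $r^0=F(x^0)$, and so $V_0\le C\|x^0-x^*\|_H$. \qed

\begin{remark}
The proofs use $F$ only through Lemma \ref{secant}. They apply unchanged to $\max\{u,v\}$, and to any min--max combination of branches whose secant matrices lie in $\mathcal J$.
\end{remark}

Next we estimate the number of iterations.

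\begin{theorem}\label{steps}
Under the assumptions of Theorem \ref{main}, let $0<\varepsilon<1/2$. Then $\|x^k-x^*\|_H\le\varepsilon\|x^0-x^*\|_H$ and $\|F(x^k)\|_2\le\varepsilon\|F(x^0)\|_2$ as soon as
\[
k\ge\frac{\log(C/\varepsilon)}{1-q}.
\]
For fixed $\lambda$ and $\tau$, this takes $O(\log(1/\varepsilon))$ evaluations of $F$ and $O(n\log n\log(1/\varepsilon))$ further operations.
\end{theorem}

\noindent\textbf{Proof.} Combine Theorem \ref{main} with \eqref{eb} and $q^k\le e^{-k(1-q)}$. \qed

\medskip
Finally, we compare $x^*$ with the solution of the continuous problem. In setting (P), let
\[
\mathcal A=-\sum_sa_s(s\cdot\nabla)^2-\sum_e\alpha_e\,e\cdot\nabla,
\]
define $\mathcal B$ in the same way, and put
\[
\mathcal F(U)=\min\{\mathcal AU+\phi(\cdot,U),\ \mathcal BU+\psi(\cdot,U)\}.
\]
Let $\Pi U(\xi)$ be the mean of $U$ over the cube $Q_\xi$ of side $h$ centred at $\xi$. The $H^2$ and $H^3$ regularity below goes back to \cite{BE}. The point of the theorem is the error bound.

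\begin{theorem}\label{disc}
Assume (P), (A1) and (A2), with $c>0$. Suppose that $a_s,b_s,\alpha_e,\beta_e$ are fixed Lipschitz functions on the torus. Suppose also that $\phi,\psi$ are fixed functions of $(\xi,t)$ which satisfy (A2) at every point, and which are Lipschitz in $\xi$ with constant at most $L(1+|t|)$. Then $\mathcal F(U)=0$ has a unique solution in $H^2$. It belongs to $H^3$, and
\[
\|x^*-\Pi U\|_H\le Ch .
\]
If $d\le3$, then also $\max_\xi|x^*(\xi)-U(\xi)|\le Ch$. Here $C$ depends on the data but not on $h$.
\end{theorem}

\noindent\textbf{Proof.} Consider the convex class of operators $\mathcal L=D\mathcal A+(1-D)\mathcal B+\Gamma$, where $D$ and $\Gamma$ are measurable with values in $[0,1]$ and $[c,L]$. If $D,\Gamma$ and $V$ are smooth, restrict them to the grid and let $h\to0$ in Theorem \ref{stab}. This gives
\begin{equation}\label{cont}
\|V\|_{H^2}\le C\|\mathcal LV\|_{L^2}.
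\end{equation}
Mollification and dominated convergence extend \eqref{cont} to measurable $D,\Gamma$. Density then extends it to $V\in H^2$.

For $t\in[0,1]$ put $\mathcal F_t=(1-t)(\mathcal A+c)+t\mathcal F$. As in Lemma \ref{secant}, we have $\mathcal F_t(V)-\mathcal F_t(V')=\mathcal L(V-V')$ for some $\mathcal L$ in the class. Hence $\mathcal F_t:H^2\to L^2$ is injective, and its inverse is $C$-Lipschitz on its range. The linear operator $\mathcal F_0$ is onto, by classical elliptic theory. Moreover, $\mathcal F_t-\mathcal F_{t'}$ is $C|t-t'|$-Lipschitz. The contraction principle therefore carries surjectivity to $t=1$ in finitely many steps. This gives the unique solution $U$.

For a translate $U_z=U(\cdot+z)$, the Lipschitz assumptions give
\[
\|\mathcal F(U_z)\|_{L^2}\le C|z|(1+\|U\|_{H^2}).
\]
By \eqref{cont}, $\|U_z-U\|_{H^2}\le C|z|$. Hence $U\in H^3$.

Each of $\delta_s^2\Pi U(\xi)$, $\partial_e\Pi U(\xi)$ and $\Pi U(\xi)$ is an average of the corresponding function $(s\cdot\nabla)^2U$, $e\cdot\nabla U$ or $U$. The averaging density is at most $h^{-d}$ and is supported in a cube $Q_\xi'\supset Q_\xi$ of side $Ch$. Compare $F(\Pi U)(\xi)$ with $\mathcal F(U)(\xi')=0$, and average over $\xi'\in Q_\xi$. The Poincar\'e inequality and the Lipschitz assumptions give
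\[
|F(\Pi U)(\xi)|^2\le Ch^{2-d}\int_{Q'_\xi}\Bigl(1+\sum_{j=0}^3|\nabla^jU|^2\Bigr).
\]
The cubes $Q'_\xi$ have bounded overlap, so $\|F(\Pi U)\|_2\le Ch$. Now apply \eqref{eb}. For $d\le3$, use Lemma \ref{fourier}(2) and the embedding $H^3\subset C^1$. \qed

\medskip
Taking $\varepsilon=h$ in Theorem \ref{steps}, we reach the $O(h)$ accuracy of Theorem \ref{disc} in $O(n\log^2n)$ operations.

\section{Examples}\label{sec4}

The two examples in this section are analytical. We report no numerical experiments.

\medskip
\noindent\textbf{Example 4.1.} In setting (D) with $d=3$, take any $K\ge1$ and any vectors $f,g$. Let
\begin{align*}
A&=-\Delta_h-(K-1)\delta_{e_1}^2,&\phi(x)&=|x|-f,\\
B&=-\Delta_h-(K-1)\delta_{e_2}^2,&\psi(x)&=\sin x-g .
\end{align*}
These nonlinearities are among those tested in \cite{WM}, but the matrices now have no diagonal shift. For $K>1$ the condition of \cite{WM} fails on fine meshes. The Cordes condition $|a|^2/(\operatorname{tr}a)^2<1/2$ for $a=\operatorname{diag}(K,1,1)$ fails when $K\ge4$.

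Assumptions (A1) and (A2) hold with $c=-1$ and $L=1$. The vector $w=1+4\xi_3(1-\xi_3)$ satisfies $1\le w\le2$, $Aw\ge8$ and $Bw\ge8$. So (A3) holds with $\sigma=3$, and Theorem \ref{main} applies for every $K$.

\medskip
\noindent\textbf{Example 4.2.} In setting (P) with $d=3$, take three operators:
\[
A^{(j)}=I-\Delta_h-16\,\delta_{e_j}^2,\qquad F(x)=\min_{j=1,2,3}\bigl(A^{(j)}x+p_j\bigr).
\]
All secant matrices of $F$ are strictly diagonally dominant $M$-matrices. Nevertheless the conclusions of Theorems \ref{stab} and \ref{main} fail.

The failure of $H^2$ estimates for discontinuous coefficients in dimension $d\ge3$ goes back to Ural'tseva \cite{Ur}. We realize it with these three operators by a staircase laminate, a technique from \cite{Fa,CFM}.

\begin{theorem}\label{three}
For every $\varepsilon>0$ and all sufficiently small $h$, there are $p_1,p_2,p_3$ and $x^0$ such that the unique zero of $F$ is $x^*=0$, while
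\[
\|x^0-x^*\|_H\ge\tfrac12,\qquad\|F(x^0)\|_2\le\varepsilon .
\]
Consequently, fix $\lambda\ge0$ and $\tau\in(0,1]$, and let $P$ be any family of matrices with $\|Pf\|_H\le C\|f\|_2$ uniformly in $h$. Then the worst-case number of steps that \eqref{FPI} needs to halve the error in $\|\cdot\|_H$ is unbounded as $h\to0$.
\end{theorem}

\noindent\textbf{Proof.} For $X\in\mathbb R^3$ put $\ell_j(X)=X_1+X_2+X_3+16X_j$. Let $\Phi(X)$ be the distance from $0$ to the interval $[\min_j\ell_j(X),\max_j\ell_j(X)]$. The function $\Phi$ is Lipschitz, even and positively homogeneous.

We build a probability measure on $\mathbb R^3$ from the point mass at $0$ by successive splittings. Each splitting changes one coordinate and preserves the mean. First split $0$ equally into $\pm(1,0,0)$. Then use the following rules and their negatives:
\[
\begin{array}{lcl}
(1,0,0)&\to&\frac45\,[(1,-\frac14,0)]+\frac15\,[(1,1,0)],\\[3pt]
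(1,1,0)&\to&\frac45\,[(1,1,-\frac14)]+\frac15\,[(1,1,1)],\\[3pt]
(1,1,1)&\to&\frac49\,[(-\frac14,1,1)]+\frac59\,[(2,1,1)],\\[3pt]
(2,1,1)&\to&\frac49\,[(2,-\frac14,1)]+\frac59\,[(2,2,1)],\\[3pt]
(2,2,1)&\to&\frac49\,[(2,2,-\frac14)]+\frac59\,[(2,2,2)].
\end{array}
\]
Here $[X]$ denotes a point mass. Apply the last three rules at the scales $1,2,\dots,2^{i-1}$.

The function $\Phi$ vanishes at the first atom on the right of each rule. The only other final atoms are $\pm2^i(1,1,1)$, with total mass $\frac1{25}(\frac59)^{3i}$. Hence the mean of $\Phi^2$ is
\[
\frac{19^2}{25}\Bigl(\frac{500}{729}\Bigr)^i,
\]
which tends to $0$ as $i\to\infty$. The atoms $\pm(1,-\frac14,0)$ have total mass $4/5$, and their coordinates sum to $\pm3/4$.

This measure can be approximated by the distribution of $X_U=(U_{11},U_{22},U_{33})$, the pure second derivatives of a smooth function $U$ with compact support in $(0,1)^3$. We recall the standard construction (compare \cite{MS}). To perform a splitting in coordinate $j$ on an open set, add $t^2\chi(\xi)g(\xi_j/t)$ to $U$. Here $\chi$ is a cutoff, and $g$ is smooth and periodic. The function $g''$ equals the two required increments outside a small set and lies between them elsewhere. This changes $X_U$ by $\chi g''(\xi_j/t)e_j+O(t)$ and changes $U$ by $O(t^2)$.

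For fixed $i$, finitely many such steps keep $X_U$ uniformly bounded. They make $U$ as small as we wish, and they bring the distribution of $X_U$ as close as we wish to the measure. Choosing $i$ large first, we obtain $U$ with
\[
\|U\|_{L^2}+\|\Phi(X_U)\|_{L^2}\le\varepsilon/2,\qquad\|U-\Delta U\|_{L^2}\ge0.6 .
\]

Let $x^0$ be the restriction of $U$ to the grid. With $t^\pm=\max\{\pm t,0\}$, put
\[
p_j=(A^{(j)}x^0)^--\min_l(A^{(l)}x^0)^- .
\]
Then $\min_jp_j=0$, so $F(0)=0$. This zero is unique because all secant matrices are nonsingular. Moreover,
\[
F(x^0)=\min_j(A^{(j)}x^0)^+-\min_j(A^{(j)}x^0)^- .
\]
Its absolute value is the distance from $0$ to $[\min_jA^{(j)}x^0,\max_jA^{(j)}x^0]$. As $h\to0$, $A^{(j)}x^0$ converges uniformly to $U-\ell_j(X_U)$. This proves the first statement.

For the second, put $m_k=\max_{j\le k}\|x^j-x^0\|_H$. The vector $y^k$ is a convex combination of $x^0,\dots,x^k$, and $F$ is uniformly Lipschitz from $\|\cdot\|_H$ to $\|\cdot\|_2$. Hence $m_{k+1}\le m_k+C(\varepsilon+m_k)$, which gives $m_k\le(1+C)^k\varepsilon$. Halving the error requires $m_k\ge1/4$. Therefore $k\ge\log(1/(4\varepsilon))/\log(1+C)$, and $\varepsilon$ is arbitrary. \qed

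\section{Conclusions}\label{sec5}

For the VNCP arising from two uniformly elliptic operators, the FPI method \eqref{FPI} converges globally with an iteration count independent of the mesh. The result holds in every dimension, and it needs neither the Cordes condition nor coercivity. The same stability estimate gives first-order accuracy in $H^2$ for periodic problems with Lipschitz data. Both the estimate and the mesh-independent rate fail for three operators in dimension three.

Our constants are not optimized and may be large when the coefficients vary rapidly or the drift is strong. We have not determined the best values of $\lambda$ and $\tau$. Dirichlet conditions are treated only on a cube with the axis-parallel stencil, and curved boundaries remain open.

\end{document}
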